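# Single-peaked rewards and the timescale dependence of pattern stability in cue-mediated chemotactic adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chemotactic cells that modulate their own cue can be viewed as learning a Nash equilibrium of a mean field game on a graph. Simulations show that the speed of cue modulation affects which pattern forms. We ask whether it also changes which patterns are stable, and find that the answer depends on the shape of the reward. The equilibria are the critical points of an explicit potential. Suppose that the reward is single-peaked in the local density, movement is slow relative to the density contrast, cue diffusion is weak, and the update obeys a step-size bound. Then, on every graph, the number of unstable modes of a nondegenerate equilibrium equals its Morse index at every modulation speed. Single-peakedness is necessary. On every graph, every other reward shape, suitably scaled and combined with a guiding signal, has an equilibrium that is stable under fast modulation and unstable under slow modulation. Diffusion provides a second route to instability. At any fixed positive ratio of diffusion to modulation, a sufficiently strong, increasing, superlinear reward leaves no stable stationary state under sufficiently slow modulation. If that reward is analytic, almost every trajectory fails to converge.

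## I. Introduction

Many motile cells aggregate by producing and consuming the chemical that guides them. Kato and Kobayashi [1], building on Ref. [2], interpreted this process as learning in a stationary mean field game. The cue stores an estimate of the value of each site. Because the cells themselves revise this estimate, each site is updated at a rate proportional to its population density.

Their simulations show that slower cue modulation can produce more coherent aggregates, and they suggest that timescales can alter both stability and basins of attraction. For the uniform pattern, however, they derive an instability threshold that is the same for fast and slow modulation. This raises a question about all the other patterns: when can the speed of cue modulation change their stability?

Convergence results for mean field learning do not answer this question. Angiuli *et al.* [3] treat widely separated learning rates and assume a globally attracting equilibrium of the reduced dynamics. An *et al.* [4] allow all ratios of rates through a contraction estimate. Neither setting describes several competing patterns. Updates weighted by visit frequency also occur in finite games, where convergence is known for weak payoff sensitivity [5] and for congestion games with two players and two routes [6]. They can oscillate in the prisoner's dilemma [7].

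In pattern formation, spectral comparison principles relate unstable modes to a Morse index for systems with a Lyapunov functional [8,9]. In the minimal Keller–Segel model without chemical decay, instability under an instantaneous chemical response persists for every response time [10]. An asymptotic theory covers more general models in which net production increases with density [11]. The dynamics of Ref. [1] present two further difficulties. First, the reward both rises and falls with density, so the feedback has different signs at different sites. Second, these sites respond at different rates.

Here we show that the two features compensate for each other when the reward is single-peaked. For slow movement, weak diffusion and bounded step size, the stable nondegenerate patterns are then the local maxima of a potential, whatever the modulation speed. No other reward shape has this property for all reward scales and guiding signals. We also show that a strong superlinear reward, combined with cue diffusion and slow modulation, makes every stationary state unstable. These results concern the original discrete-time dynamics and hold on every finite connected graph.

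## II. Model

### A. Coupled dynamics of movement and cue modulation

We use the model of Ref. [1]. The environment is a connected graph with $n\ge2$ vertices, Laplacian $L$ and maximum degree $d$. Intrinsic movement is the lazy walk $p=I-\varepsilon L$, with $0<\varepsilon<1/(2d)$. We fix a discount factor $\gamma\in(0,1)$ and an inverse control weight $\beta>0$, and write $\kappa=\gamma/(1-\gamma)$. The reward at vertex $i$ and density $x$ is
$$r_i(x)=g_i+Af(x/K),$$
with guiding signal $g$, interaction strength $A>0$, density scale $K>0$ and shape $f\in C^1([0,\infty))$.

The cue $Z$ and the probability density $\mu$ evolve by
$$
\begin{aligned}
Z^+&=Z+\alpha\,[\mu\Delta-\eta LZ],&\qquad \Delta&=\beta r(\mu)+\log(pe^{\gamma Z})-Z,\\
\mu^+&=\mu\,\pi[Z],& \pi[Z]_{ij}&=\frac{p_{ij}e^{\gamma Z_j}}{(pe^{\gamma Z})_i}.
\end{aligned}\tag{1}
$$
Products and functions of vectors act componentwise. The modulation speed is $\alpha$, and the diffusion coefficient is $D=\alpha\eta$. As in Ref. [1], we vary $\alpha$ at fixed $\eta\ge0$.

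The policy $\pi[Z]$ is reversible, with invariant density
$$\mu[Z]\propto e^{\gamma Z}\,(pe^{\gamma Z}).$$
Stationary states satisfy $\mu=\mu[Z]$ and $\mu\Delta=\eta LZ$, so they do not depend on $\alpha$. For $\eta=0$ they are exactly the Nash equilibria, since $\Delta=0$ is the Bellman equation [1].

The *multipliers* of a stationary state are the eigenvalues of the Jacobian of Eq. (1) on mass-conserving perturbations. We call the state *stable* if all multipliers have modulus less than one, and *unstable* if some multiplier has modulus greater than one.

### B. Variational characterization of equilibrium patterns

Variational descriptions of mean field games go back to Lasry and Lions [12]. We need one that is exact for the discounted stationary game. Let
$$\mathcal I(\mu)=\sup_v\sum_i\mu_i\,[v_i-\log(pe^v)_i]$$
be the Donsker–Varadhan rate function of $p$ [13], and define
$$
\Psi(\mu)=\beta\sum_i\int_0^{\mu_i}r_i(x)\,dx-\frac{1+\gamma}{2\gamma}\,\mathcal I(\mu)-\frac{1-\gamma}{2\gamma}\sum_i\mu_i\log\mu_i .
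$$

**Proposition 1 (Potential).** *The Nash equilibrium densities are exactly the critical points of $\Psi$ on the open probability simplex.*

An equilibrium is *nondegenerate* if the Hessian of $\Psi$ along the simplex is nonsingular. Its *Morse index* is the number of positive eigenvalues of this Hessian, so local maxima have index zero. All proofs are given in the Supplement.

## III. Stability of patterns across timescales

### A. For single-peaked rewards and slow movement, stability does not depend on the modulation speed

We call $f$ *single-peaked* if there is $x_*\in[0,\infty]$ with $f'\ge0$ on $(0,x_*)$ and $f'\le0$ on $(x_*,\infty)$. This includes monotone rewards and the shape $x^a/(1+x^b)$, $1\le a<b$, used in Ref. [1].

For an equilibrium $(Z,\mu)$, let $\rho=\max\mu/\min\mu$ be its density contrast. Let $Q=I-\pi[Z]$, whose largest eigenvalue $\|Q\|$ is the fastest relaxation rate of movement. We use the slow-movement condition and step-size bound
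$$
\rho\,\|Q\|\le\frac{1-\gamma}{4},\tag{2}
$$
$$
\alpha\le\bar\alpha:=\Big(8\max_i\max\{\mu_i,\ \beta\mu_i^2|r_i'(\mu_i)|\}\Big)^{-1}.\tag{3}
$$

**Proposition 2 (Speed-independent stability).** *Let $f$ be single-peaked, and consider a nondegenerate Nash equilibrium satisfying Eq. (2). There is $\eta_0>0$, independent of $\alpha$, such that the equilibrium continues to a branch of stationary states for $0\le\eta<\eta_0$ with the following property. For every $\alpha\in(0,\bar\alpha]$, no multiplier lies on the unit circle, and the number of multipliers outside it equals the Morse index of the equilibrium.*

*In particular, the state is stable at all these speeds if the equilibrium is a local maximum of $\Psi$, and unstable at all of them otherwise.*

Condition (2) holds at all equilibria simultaneously once
$$16\,d\,\varepsilon\,e^{3\kappa\beta\operatorname{osc}r}\le1-\gamma,\tag{4}$$
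where $\operatorname{osc}r$ is the maximum minus the minimum of $r_i(x)$ over all $i$ and $x\in[0,1]$ (Supplement A.a). Thus any interaction strength is allowed if movement is slow enough. Moreover, $\bar\alpha$ has a positive lower bound independent of $\varepsilon$. For small $\varepsilon$, the proposition therefore covers $\alpha\ll\varepsilon$, $\alpha\gg\varepsilon$ and all intermediate speeds.

The intuition is that oscillations need fast positive feedback and slow negative feedback. With a single-peaked reward, every self-reinforcing site is less dense than every self-limiting site. Density-weighted modulation then makes every positive feedback slower than every negative one. The proof expresses this ordering through a frequency-domain weight in the spirit of Popov's criterion [14] and negative-imaginary systems [15]. The time constant of the weight is the response time of a site at the peak density.

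The restriction on movement is sharp up to a factor $8/\gamma$.

**Proposition 3 (Sharpness of the movement condition).** *On the two-vertex graph with $\eta=0$, let $\mu=\mu[Z]$ satisfy $\rho\ge3$ and $\rho\|Q\|>2(1-\gamma)/\gamma$. There are a nondecreasing reward shape and a guiding signal for which $\mu$ is a nondegenerate local maximum of $\Psi$ and the equilibrium is unstable for all sufficiently small $\alpha$.*

### B. Every other reward shape lets slow modulation destabilize an equilibrium

**Proposition 4 (Necessity of a single peak).** *Fix any graph, let $\eta=0$, and suppose that $f$ is not single-peaked. There are $A$, $K$ and a positive density $\mu$ with the following property. For every $\alpha_1\in(0,1)$ and all sufficiently small $\varepsilon$, some guiding signal makes $\mu$ a nondegenerate local maximum of $\Psi$ that satisfies Eq. (2), is stable at $\alpha=\alpha_1$, and is unstable for all sufficiently small $\alpha$. If $\alpha_1\le\bar\alpha$, stability is lost through a pair of nonreal multipliers.*

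Propositions 2 and 4 together give a characterization.

**Corollary 1.** *Fix a graph and a shape $f$, and let $\eta=0$. The following are equivalent.*

1. *The shape $f$ is single-peaked.*
2. *For all $A$, $K$, $g$ and $\varepsilon$, the stability of every nondegenerate equilibrium satisfying Eq. (2) is independent of $\alpha\in(0,\bar\alpha]$.*

A valley in the reward can prevent convergence even when it has no strategic effect. In the next example, both vertices always receive the same density-dependent reward.

**Proposition 5 (A unique equilibrium need not be reached).** *On the two-vertex graph, let $\eta=0$, $K=1$, $f(x)=(x-\frac12)^2$ and $g_1\ne g_2$. The Nash equilibrium is unique, and its density does not depend on $A$. For sufficiently large $A$ and then sufficiently small $\alpha$, the density $\mu_t$ fails to converge for Lebesgue-almost every initial state.*

### C. With cue diffusion, slow modulation can leave no stable pattern

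The diffusion threshold $\eta_0$ in Proposition 2 depends on the reward. We now fix an arbitrarily small $\eta>0$ and increase the incentive to aggregate.

**Proposition 6 (Loss of all stable patterns).** *Fix any graph, any $\eta>0$ and a uniform guiding signal, and absorb $K$ into $f$. Suppose that $f$ is increasing and superlinear in the sense that*
$$f'>0\ \text{ on }(0,1],\qquad f'(1)>f(1)-f(0).\tag{5}$$
*There is $A_0$, independent of $\varepsilon$ and $\alpha$, such that the following hold for every $A\ge A_0$.*

*(a) For every $\varepsilon$ and all sufficiently small $\alpha$, every stationary state is unstable. If $f$ is real analytic on $(0,1)$, then $\mu_t$ also fails to converge for almost every initial state.*

*(b) For every $\alpha\le1/(1+2d\eta)$ and all sufficiently small $\varepsilon$, there is a stable stationary state.*

Thus a population can have a stable pattern and lose all stable patterns when only the modulation speed is reduced, although the stationary states themselves do not change. Condition (5) holds for $f(x)=x^2$. It also holds for the reward $(x/K)^2/[1+(x/K)^{10}]$ of Ref. [1] when $K^{10}>9$, so that the whole population fits on one vertex without crowding.

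The proof suggests a mechanism. Diffusion floods the sparse sites with cue, which the cells there consume. When some cells leave the aggregate, its cue production falls in proportion to $f'(1)$, while consumption outside rises in proportion to $f(1)-f(0)$. Under Eq. (5) the first effect is larger, so the cue gradient weakens and more cells leave.

## IV. Summary and Discussion

We have determined, for slow movement and bounded step size, which reward shapes make the stability of nondegenerate Nash equilibria independent of the modulation speed. They are exactly the single-peaked shapes, and the conclusion persists under weak diffusion.

### A. Functional role of relative timescales

In the regime of Proposition 2, the modulation speed cannot add or remove a stable nondegenerate pattern. Selection among such patterns must therefore act through their basins of attraction. Outside this regime, slow modulation has a cost besides delay: it can keep the population from settling at all. Propositions 5 and 6 show that convergence of the dynamics of Ref. [1] requires assumptions, even when the equilibrium is unique.

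### B. Scope of the results

Proposition 2 is local and does not exclude oscillations far from equilibrium. Its threshold $\eta_0$ is not explicit. The simulations of Ref. [1] use $\varepsilon=0.05$, $\gamma=0.8$ and $K=0.072$, and satisfy neither Eq. (2) nor Eq. (5). Our results therefore do not decide the stability of those particular patterns. In the nonconvergent cases, we have not determined whether the long-time motion is periodic.

## References

1. M. Kato and T. J. Kobayashi, *Chemotactic aggregation as cue-mediated adaptation toward Nash equilibrium in a spatial patterning game*, arXiv:2611.24705.
2. M. Kato and T. J. Kobayashi, *Optimality theory of stigmergic collective information processing by chemotactic cells*, arXiv:2407.15298.
3. A. Angiuli, J.-P. Fouque, M. Laurière, and M. Zhang, *Convergence of multi-scale reinforcement Q-learning algorithms for mean field game and control problems*, arXiv:2312.06659.
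4. J. An, J. Lu, Y. Wu, and Y. Xiang, *Why does the two-timescale Q-learning converge to different mean field solutions? A unified convergence analysis*, arXiv:2404.04357.
5. R. Cominetti, E. Melo, and S. Sorin, *A payoff-based learning procedure and its application to traffic games*, Games Econ. Behav. **70**, 71 (2010).
6. M. A. Dumett and R. Cominetti, *On the stability of an adaptive learning dynamics in traffic games*, arXiv:1807.01256.
7. D. Goll, J. Heitzig, and W. Barfuss, *Deterministic model of incremental multi-agent Boltzmann Q-learning: Transient cooperation, metastability, and oscillations*, arXiv:2501.00160.
8. P. W. Bates and P. C. Fife, *Spectral comparison principles for the Cahn–Hilliard and phase-field equations, and time scales for coarsening*, Physica D **43**, 335 (1990).
9. E. Latos, Y. Morita, and T. Suzuki, *Global dynamics and spectrum comparison of a reaction-diffusion system with mass conservation*, arXiv:1511.04016.
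10. B. Choi and G. Seo, *Generic singularity formation in two-dimensional Keller–Segel systems*, arXiv:2611.14237, Proposition A.1.
11. H. Weyer, D. Muramatsu, and E. Frey, *Coarsening dynamics of chemotactic aggregates*, arXiv:2409.20100.
12. J.-M. Lasry and P.-L. Lions, *Mean field games*, Jpn. J. Math. **2**, 229 (2007).
13. M. D. Donsker and S. R. S. Varadhan, *Asymptotic evaluation of certain Markov process expectations for large time, I*, Commun. Pure Appl. Math. **28**, 1 (1975).
14. V. M. Popov, *Absolute stability of nonlinear systems of automatic control*, Autom. Remote Control **22**, 857 (1961).
15. A. Lanzon and I. R. Petersen, *Stability robustness of a feedback interconnection of systems with negative imaginary frequency response*, IEEE Trans. Autom. Control **53**, 1042 (2008).
16. J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, *First-order methods almost always avoid strict saddle points*, Math. Program. **176**, 311 (2019).

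---

## Supplement A: Potential and linearized dynamics

Given $Z$, write $\pi=\pi[Z]$ and $\mu=\mu[Z]$. We use the inner product $\langle x,y\rangle=\sum_i\mu_i\bar x_iy_i$ and its norm. Let $\mathcal T=\{y:\langle\mathbf 1,y\rangle=0\}$, let $P$ be the orthogonal projection onto $\mathcal T$, and put $N=2(I+\pi)^{-1}=(I-Q/2)^{-1}$. Vectors also denote the corresponding diagonal matrices, and $\operatorname{osc}Z=\max Z-\min Z$.

### a. Invariant density and potential

The matrix $\mu_i\pi_{ij}\propto e^{\gamma Z_i}p_{ij}e^{\gamma Z_j}$ is symmetric and positive definite, because $p$ is. Hence $Q$ is self-adjoint, vanishes on constants, and has spectrum in $(0,1)$ on $\mathcal T$. The definitions and $p_{ii}\ge1/2$ give
$$\pi_{ij}^2=\varepsilon^2\,\frac{\mu_j}{\mu_i}\,\frac{\pi_{ii}\pi_{jj}}{p_{ii}p_{jj}}\quad\text{for adjacent }i,j,\tag{S1}$$
$$\rho\le e^{2\gamma\operatorname{osc}Z},\qquad \mu_i\le2e^{-\gamma(\max Z-Z_i)},\tag{S2}$$
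$$\delta\log\mu[Z]=2\gamma N^{-1}P\,\delta Z.\tag{S3}$$
These formulas remain valid at $\varepsilon=0$, where $\pi=I$ and $\mu[Z]\propto e^{2\gamma Z}$.

By Eq. (S1), $\|Q\|\le2\max_i(1-\pi_{ii})\le4d\varepsilon\sqrt\rho$. At an equilibrium, evaluating $\Delta=0$ at a maximum and a minimum of $Z$ gives $(1-\gamma)\operatorname{osc}Z\le\beta\operatorname{osc}r$. With Eq. (S2), this shows that Eq. (4) implies Eq. (2).

As observed in Ref. [1], $\mu[Z]$ is the gradient at $v=\gamma Z$ of $\Phi(v)=\frac12\log\sum_{ij}p_{ij}e^{v_i+v_j}$. By Eq. (S3), the Hessian of $\Phi$ is positive definite modulo constants. Since $\Phi(v)\ge\max v-\frac12\log2$, the function $\Phi(v)-\mu\cdot v$ is coercive modulo constants for every positive density $\mu$. Thus $Z\mapsto\mu[Z]$ is a diffeomorphism from $\mathbb R^n/\mathbb R\mathbf 1$ onto the open simplex. In particular, any positive density becomes an equilibrium when $g$ is chosen to make $\Delta=0$. Adding a constant to $g$ only shifts $Z$, so $g$ can be taken nonnegative.

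**Proof of Proposition 1.** Let $\mu=\mu[Z]$, $v=\gamma Z$ and $h=\log(pe^v)$. The function maximized in $\mathcal I(\mu)$ is concave, and its gradient at $v$ is $\mu-\mu\pi=0$. Hence, modulo constant vectors, $\nabla\mathcal I=v-h$ and $\log\mu=v+h$. It follows that
$$\nabla\Psi=\beta r-\frac{1+\gamma}{2\gamma}(v-h)-\frac{1-\gamma}{2\gamma}(v+h)=\beta r+h-Z=\Delta$$
modulo constants. Adding a constant $z$ to $Z$ preserves $\mu[Z]$ and changes $\Delta$ by $-(1-\gamma)z$. Therefore $\mu$ is critical exactly when $Z$ can be chosen with $\Delta=0$. ∎

### b. Linearization and separated timescales

At a stationary state, put
$$u=2\gamma\,\delta Z,\qquad y=\delta\mu/\mu\in\mathcal T,\qquad a=\alpha(1-\gamma)\mu,\qquad c=2\kappa\,[\beta\mu r'(\mu)+\Delta].$$
We have $\delta\Delta=\beta\mu r'y-(I-\gamma\pi)\delta Z$ and $\delta\pi_{ij}=\gamma\pi_{ij}[\delta Z_j-(\pi\delta Z)_i]$. Reversibility gives $y^+=\pi y+\gamma(I-\pi^2)\delta Z$. The linearization of Eq. (1) is therefore
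$$
\begin{aligned}
u^+-u&=a\,[cy-(I+\kappa Q)u]-\alpha\eta Lu,\\
y^+-y&=Q\,(N^{-1}u-y).
\end{aligned}\tag{S4}
$$
At an equilibrium, differentiating $\nabla\Psi=\Delta$ with Eq. (S3) shows that the Hessian form of $\Psi$ is $\langle y,Hy\rangle/(2\kappa)$, where
$$H=Pc-(I+\kappa Q)N\quad\text{on }\mathcal T.$$

Stationary states are the zeros of $G(Z)=\mu[Z]\,\Delta(Z,\mu[Z])-\eta LZ$. By Eq. (S3), the Jacobian of $G$ is
$$S=(1-\gamma)\mu\,[cN^{-1}P-I-\kappa Q]-\eta L.\tag{S5}$$

We use a standard fact about separated timescales.

**Lemma 1.** *Let $h\downarrow0$ along a sequence, and let the blocks $M_{kl}$ converge, with the limit of $M_{22}$ invertible. The eigenvalues of*
$$I+\begin{pmatrix}hM_{11}&hM_{12}\\M_{21}&M_{22}\end{pmatrix}$$
*form two groups. One converges to the spectrum of the limit of $I+M_{22}$. The other consists of the numbers $1+h\nu+o(h)$, where $\nu$ runs through the eigenvalues of the limit of $M_{11}-M_{12}M_{22}^{-1}M_{21}$.*

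*Proof.* The first group follows from continuity of eigenvalues. For the second, evaluate the characteristic determinant at $1+h\nu$ and divide the first block row by $h$. The result converges locally uniformly in $\nu$ to the limit of $\det(-M_{22})\det(\nu-M_{11}+M_{12}M_{22}^{-1}M_{21})$. Hurwitz's theorem applies. ∎

**Lemma 2 (Slow and fast modulation).**

*(i) If $S$ has an eigenvalue with positive real part, the state is unstable for all sufficiently small $\alpha$. This holds uniformly over compact sets of such states.*

*(ii) Fix $\alpha\le1/(1+2d\eta)$. Consider stationary states along which $\varepsilon\to0$, $c$ converges, and $\mu$ converges to a positive density. Put $R=I+\frac{\eta}{1-\gamma}\mu^{-1}L$, and suppose that in the limit*
$$\operatorname{Re}\langle y,R^{-1}cy\rangle<\|y\|^2\quad\text{for all }y\in\mathcal T\setminus\{0\}.\tag{S6}$$
*Then these states are stable for sufficiently small $\varepsilon$.*

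*Proof.* For (i), apply Lemma 1 to Eq. (S4) with $h=\alpha$. The reduced matrix is $S$. Uniformity follows by applying the lemma along convergent sequences of states.

For (ii), Eq. (S1) gives $Q/\varepsilon\to Q_0$, where $-Q_0$ generates jumps between neighbors at rates $\sqrt{\mu_j/\mu_i}$. The operator $Q_0$ is self-adjoint and positive definite on $\mathcal T$. Apply Lemma 1 with $h=\varepsilon$ and $y$ as the slow variable. The first group converges to the spectrum of $I-\alpha[(1-\gamma)\mu+\eta L]$, which lies in $[0,1)$. The reduced matrix is $Q_0(R^{-1}c-I)$ on $\mathcal T$. Each of its eigenpairs satisfies $\nu\langle y,Q_0^{-1}y\rangle=\langle y,R^{-1}cy\rangle-\|y\|^2$, so $\operatorname{Re}\nu<0$. ∎

### c. From instability to nonconvergence

The next lemma adapts the usual saddle-avoidance argument [16].

**Lemma 3.** *Suppose that the rewards are real analytic on $(0,1)$, $\alpha$ is sufficiently small, and every stationary state is unstable. Then $\mu_t$ fails to converge for almost every initial state.*

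*Proof.* Let $\alpha(1+d\eta)\le1$. Then $Z_i^+$ is a convex combination of $Z_i$, its neighboring values, and $\beta r_i+\log(pe^{\gamma Z})_i$, the last with weight $\alpha\mu_i$. Hence $Z_t$ is bounded. It follows that $\pi[Z_t]$ dominates a fixed positive multiple of $p$, so $\mu_t$ is bounded below for $t\ge n$. For fixed $\mu$, the cue update contracts the supremum norm by the factor $1-\alpha(1-\gamma)\min\mu$. Consequently, if $\mu_t$ converges, so does $Z_t$, and the limit is stationary.

At a stationary state, split the tangent space into the unstable subspace $E^u\ne0$ and its spectral complement $E^{cs}$. Choose $\delta>0$ and norms in which the Jacobian expands $E^u$ by at least $1+4\delta$ and $E^{cs}$ by at most $1+\delta$. Use the maximum of the two norms, and take a closed ball on which the nonlinear remainder is $\delta$-Lipschitz.

Suppose that two orbits stay in this ball and initially differ by a nonzero vector of $E^u$. By induction, the $E^u$ component of their difference remains dominant and grows by at least $1+3\delta$ per step, which is impossible. The closed set of points whose orbits stay in the ball thus meets each translate of $E^u$ at most once. It is null by Fubini's theorem.

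The interiors of countably many such balls cover the stationary states. It remains to show that preimages of null sets are null. The map (1) is analytic on the connected invariant set where $\mu>0$. At $Z=0$ and uniform $\mu$, its Jacobian determinant tends to $\det p>0$ as $\alpha\to0$. For small $\alpha$ the determinant therefore vanishes only on a null set, and elsewhere the map is a local diffeomorphism. ∎

## Supplement B: Stability and instability of patterns

### a. Single-peaked rewards

**Proof of Proposition 2.** We first take $\eta=0$. Keeping $\mu$, $Q$ and $c$ fixed, we regard the rates $a_i>0$ in Eq. (S4) as free parameters. Call $a$ *admissible* if
$$\max a\le\rho\min a,\qquad(1+\kappa)\max a\le\tfrac18,\qquad\max_i a_i|c_i|\le\tfrac14,\tag{S7}$$
and there is $a_*\in[\min a,\max a]$ with
$$c_i(a_*-a_i)\ge0\quad\text{for all }i.\tag{S8}$$
The actual rates satisfy Eq. (S7) by Eq. (3). They satisfy Eq. (S8) with $a_*=\alpha(1-\gamma)\mu_*$, where $\mu_*$ is the point of $[\min\mu,\max\mu]$ nearest to $Kx_*$. This is where single-peakedness enters. Condition (2) gives
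$$\|Q\|\le\tfrac14,\qquad I\le N\le\tfrac87I,\qquad\kappa\rho\|Q\|\le\tfrac14 .$$

*Step 1: admissible rates give no multiplier on the unit circle.* Suppose that $\zeta=1+\lambda=e^{\mathrm i\theta}$ is a multiplier with eigenvector $(u,y)$. By conjugation we may assume $0\le\theta\le\pi$. Equation (S4) reads
$$(1+\lambda/a)u+\kappa Qu=cy,\qquad Qu=N(\lambda+Q)y.\tag{S9}$$
For $0\le x\le1$,
$$|\lambda+x|^2=(1-x)|\lambda|^2+x^2\ge x^2.\tag{S10}$$
Applying this to the eigenvalues of $Q$ in the second equation of (S9) gives $\|y\|\le\|u\|$. The first equation and Eq. (S7) then give
$$|\lambda|\le\tfrac18+\tfrac14=\tfrac38.\tag{S11}$$

If $y=0$, then $Qu=0$ and $(\lambda+a)u=0$, so $u=0$. We may therefore normalize $\|y\|=1$. If $\lambda=0$, then $Pu=Ny$, and projecting the first equation gives $Hy=0$, contrary to nondegeneracy. Hence $\lambda\ne0$ and
$$\sin\theta=|\lambda|\sqrt{1-|\lambda|^2/4}>\tfrac45|\lambda|.$$

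Put $X=\langle y,NQ^{-1}y\rangle>0$ and $Y=\langle y,Ny\rangle\ge1$, so that $\langle y,u\rangle=\lambda X+Y$. Introduce the weights
$$w_i=a_i\,\frac{\lambda+a_*}{\lambda+a_i}.$$
Multiply the first equation of (S9) by $\bar\zeta w$ and pair it with $y$:
$$\bar\zeta(\lambda+a_*)(\lambda X+Y)+E=\langle y,c\,\bar\zeta w\,y\rangle,\qquad E=\kappa\bar\zeta\,\langle y,wN(\lambda+Q)y\rangle.\tag{S12}$$

We compare imaginary parts. Since $\bar\zeta\lambda^2$ is real and $\operatorname{Im}(\bar\zeta\lambda)=\sin\theta$, the first term has imaginary part
$$[a_*X+(1-a_*)Y]\sin\theta\ge(1-a_*)\sin\theta .$$
For the right-hand side, partial fractions give
$$\bar\zeta w_i=\frac{a_i}{1-a_i}\left[\frac{1-a_*}{\zeta}+\frac{a_*-a_i}{\lambda+a_i}\right].$$
By Eqs. (S7) and (S8),
$$c_i\operatorname{Im}(\bar\zeta w_i)=-\frac{a_i\sin\theta}{1-a_i}\left[(1-a_*)c_i+\frac{c_i(a_*-a_i)}{|\lambda+a_i|^2}\right]\le\tfrac27(1-a_*)\sin\theta .$$
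Equation (S12) thus requires
$$|\operatorname{Im}E|\ge\tfrac57\cdot\tfrac78\sin\theta>\tfrac12|\lambda|.\tag{S13}$$

On the other hand, Eq. (S10) gives
$$|w_i|^2\le\max\Big\{a_i^2\,\frac{1-a_*}{1-a_i},\ a_*^2\Big\},\qquad|w_i-a_*|=\frac{|\lambda|\,|a_i-a_*|}{|\lambda+a_i|}\le\rho|\lambda| .$$
In particular, $\kappa|w_i|\le1/7$. Write
$$E=\kappa\bar\zeta\,\big[\lambda\langle y,wNy\rangle+\langle y,(w-a_*)NQy\rangle+a_*\langle y,NQy\rangle\big].$$
The last inner product is real, and $|\operatorname{Im}\bar\zeta|\le|\lambda|$. Therefore
$$|\operatorname{Im}E|\le\tfrac87\big(\tfrac17+\tfrac14+\tfrac1{32}\big)|\lambda|=\tfrac{95}{196}|\lambda|,$$
which contradicts Eq. (S13).

*Step 2: counting the unstable multipliers.* By Step 1, their number is constant along any path of admissible rates. First scale $(a,a_*)$ down until $\max a\cdot\max|c|\le1/4$. Next interpolate linearly from $a$ to $a_*\mathbf 1$. Finally let $a_*\downarrow0$. All these rates are admissible.

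In the last stage, apply Lemma 1 with $h=a_*$. One group of multipliers converges to the spectrum of $\pi$ on $\mathcal T$, which lies in $(0,1)$. The reduced matrix is $cN^{-1}P-I-\kappa Q$. It acts as $-1$ on constants and as $HN^{-1}$ on the quotient by constants, which we identify with $\mathcal T$. The latter operator is similar to $N^{-1/2}HN^{-1/2}$. Its eigenvalues are thus real and nonzero, and by Sylvester's law the number of positive ones is the Morse index. This proves the proposition for $\eta=0$.

*Step 3: at $\eta=0$, $S$ has no eigenvalue on the imaginary axis.* Suppose that $Su=\mathrm i\omega u$ with $\omega\ge0$ and $u\ne0$. Put $y=N^{-1}Pu$, $b=(1-\gamma)\mu$ and $b_*=(1-\gamma)\mu_*$. Then
$$(1+\mathrm i\omega/b)u+\kappa NQy=cy.$$
As in Step 1, we may take $\|y\|=1$, and nondegeneracy excludes $\omega=0$. With $w=b(\mathrm i\omega+b_*)/(\mathrm i\omega+b)$, we obtain
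$$(\mathrm i\omega+b_*)\langle y,Ny\rangle+\kappa\langle y,wNQy\rangle=\langle y,cwy\rangle.$$
Here $c_i\operatorname{Im}w_i=-\omega b_ic_i(b_*-b_i)/|\mathrm i\omega+b_i|^2\le0$ and $|w_i-b_*|\le\rho\omega$. Taking imaginary parts gives $\omega\le\frac87\kappa\rho\|Q\|\omega\le\frac27\omega$, a contradiction.

*Step 4: weak diffusion.* By Step 3, $S$ is invertible, so the implicit function theorem gives the branch of stationary states. Suppose that along this branch there are $\eta_k\to0$, $\alpha_k\in(0,\bar\alpha]$ and multipliers $1+\alpha_k\nu_k$ of modulus one. The bound $\|y\|\le\|u\|$ used only the population equation, so it still holds. The cue equation in (S4) then shows that $\nu_k$ is bounded.

Normalize $\|u_k\|=1$ and pass to a convergent subsequence. A positive limit of $\alpha_k$ contradicts Step 1. If $\alpha_k\to0$, then $\operatorname{Re}\nu_k=-\alpha_k|\nu_k|^2/2\to0$. The limit satisfies $y=N^{-1}Pu$ and $Su=\nu u$, contradicting Step 3. Hence there is $\eta_0>0$ such that no multiplier lies on the unit circle for $\eta<\eta_0$ and $\alpha\in(0,\bar\alpha]$. The count follows by continuity in $\eta$. ∎

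### b. Rewards that are not single-peaked

**Proof of Proposition 4.** Since $f$ is not single-peaked, there are $0<x_1<x_2$ with $f'(x_1)<0<f'(x_2)$. The derivative vanishes between them. For small $\sigma>0$, the intermediate value theorem therefore gives $0<x_-<x_+$ with
$$f'(x_+)=\sigma,\qquad f'(x_-)=-(n-1)\sigma .$$
Set $K=1/[x_++(n-1)x_-]$ and $m_\pm=Kx_\pm$. Let $\mu_1=m_+$ and $\mu_j=m_-$ for $j\ne1$. For each $\varepsilon$, choose $g$ to make $\mu$ an equilibrium. With $C=2\kappa\beta A\sigma/K$, we have $c_1=Cm_+$ and $c_j=-C(n-1)m_-$, independently of $\varepsilon$.

For $y\in\mathcal T$, we have $m_+y_1=-\sum_{j\ne1}m_-y_j$. The Cauchy–Schwarz inequality gives
$$\langle y,cy\rangle=C\Big[|m_+y_1|^2-(n-1)\sum_{j\ne1}|m_-y_j|^2\Big]\le0 .$$
Thus $H$ is negative definite, and Eq. (S6) holds with $R=I$. Lemma 2(ii) gives stability at $\alpha_1$ for small $\varepsilon$. Condition (2) also holds for small $\varepsilon$, since $\|Q\|\le4d\varepsilon\sqrt\rho$.

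As $\varepsilon\to0$, $S/(1-\gamma)$ tends to $\mu(cP-I)$. This matrix preserves the plane of vectors that are constant on the vertices $j\ne1$. Its trace on that plane is
$$C\,m_+(1-m_+)(m_+-m_-)-m_+-m_- .$$
Fix $A$ large enough to make this positive. Then $S$ has an eigenvalue with positive real part for small $\varepsilon$, and Lemma 2(i) gives instability for small $\alpha$.

Finally, let $\alpha_1\le\bar\alpha$. A multiplier reaches the unit circle at some $\alpha<\alpha_1$. It is not $1$, by nondegeneracy. It is not $-1$, by Eq. (S11), whose derivation did not use Eq. (S8). ∎

### c. The two-vertex environment

On two vertices, $Q=qP$ with $q=\|Q\|\in(0,1)$. Let $\eta=0$ and $e_i=(1-q/2)c_i-\kappa q$. Then $S=(1-\gamma)\mu(eP-I)$, and
$$HN^{-1}=\mu_2e_1+\mu_1e_2-1,\qquad\frac{\operatorname{tr}S}{1-\gamma}=\mu_1\mu_2(e_1+e_2)-1.\tag{S14}$$

**Proof of Proposition 3.** Let $\mu_1=\rho\mu_2$ and take $c_2=0$. By Eq. (S14), $H<0$ and $\operatorname{tr}S>0$ hold together exactly when
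$$\frac1{\mu_1}+\mu_2\kappa q<\mu_2e_1<1+\mu_1\kappa q.$$
This interval is nonempty when $\kappa q\rho(\mu_1-\mu_2)>1$. The hypotheses imply this, because $\mu_1-\mu_2\ge1/2$ and $\kappa q\rho>2$. Every such $e_1$ corresponds to $c_1>0$. Choose a nondecreasing shape with the two required slopes, and choose $g$ to make $\mu$ an equilibrium. Lemma 2(i) completes the proof. ∎

**Proof of Proposition 5.** On the simplex, $f(\mu_1)=f(\mu_2)$, so $A$ contributes only a constant to $\Psi$. The remaining reward term is linear, $\mathcal I$ is convex, and the entropy is strictly concave. Hence $\Psi$ is strictly concave. An equilibrium exists by Proposition 1 of Ref. [1], so it is unique and its density is independent of $A$.

This density is not uniform, since a constant $Z$ would give $\Delta_1-\Delta_2=\beta(g_1-g_2)\ne0$. Now $c_1+c_2=2\kappa\beta A(\mu_1-\mu_2)^2$, so Eq. (S14) gives $\operatorname{tr}S>0$ for large $A$. Apply Lemmas 2(i) and 3. ∎

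### d. Strong incentives with cue diffusion

**Proof of Proposition 6.** Shifting $Z$ by a constant, we may assume $g=0$ and $f(0)=0$. We study zeros of $G$ as $A\to\infty$, allowing $\varepsilon$ to vary in $[0,1/(2d))$. Implied constants do not depend on $A$, $\varepsilon$ or the chosen zero.

*Step 1: a priori estimates.* Evaluating $\mu\Delta=\eta LZ$ at a maximum and a minimum of $Z$ gives $0\le Z\le\beta Af(1)/(1-\gamma)$. Hence $\Delta=O(A)$. Put
$$W=(\max Z-\gamma^{-1}\log A-Z)_+ .$$
Where $W_i>0$, Eq. (S2) gives $\mu_i\le2/A$, and so $(LZ)_i=O(1)$. On each edge, $(W_i-W_j)^2\le(W_i-W_j)(Z_j-Z_i)$. Since $W$ vanishes at some vertex,
$$(\max W)^2\le n\,W^\top LW\le-n\,W^\top LZ=O(\max W).$$
Thus $\operatorname{osc}Z=O(\log A)$, and consequently
$$\mu_i\Delta_i=O(\log A),\qquad\Delta_i-\Delta_j=\beta A[f(\mu_i)-f(\mu_j)]+O(\log A).\tag{S15}$$

Suppose now that $\mu$ tends to a point mass, say at vertex $1$, and put $m=1-\mu_1$. Equation (S15) gives $\Delta_1=O(\log A)$ and $\Delta_j=-\beta Af(1)+O(Am+\log A)$ for $j\ne1$. Since $\sum_i\mu_i\Delta_i=0$, we obtain $\mu_1\Delta_1=\beta Am[f(1)+o(1)]$. Hence, for large $A$,
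$$Am=O(\log A),\qquad\Delta_1\ge0,\qquad\Delta_j=-\beta Af(1)+O(\log A).\tag{S16}$$
Also $LZ=O(Am)$. If $Am$ were bounded along a subsequence, then $\operatorname{osc}Z$ would be bounded, and Eq. (S2) would keep $\mu$ away from a point mass. Therefore $Am\to\infty$.

*Step 2: the trace of $S$ diverges.* Put $\tau_i=1+\pi_{ii}-2\mu_i=2(N^{-1}P)_{ii}$. The operator $\pi P$ is positive semidefinite, so $\pi_{ii}\ge\mu_i$ and $1-\mu_i\le\tau_i\le2$. By Eq. (S5),
$$\operatorname{tr}S=\gamma\sum_i\mu_i\tau_i\,[\beta A\mu_if'(\mu_i)+\Delta_i]+O(1).\tag{S17}$$
We claim that this tends to $+\infty$ uniformly over $\varepsilon$ and over the stationary states. It suffices to consider sequences along which $\mu$ converges.

If the limit is not a point mass, one of its entries lies in $(0,1)$. The corresponding term containing $f'$ is at least a positive multiple of $A$. The other terms containing $f'$ are nonnegative, and those containing $\Delta$ are $O(\log A)$ by Eq. (S15). The claim follows in this case.

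If the limit is the point mass at vertex $1$, put $\Theta=\sum_{j\ne1}\mu_j(1+\pi_{jj})\ge m$. Stationarity gives
$$\mu_1(1-\pi_{11})=\sum_{j\ne1}\mu_j\pi_{j1}\le\sum_{j\ne1}\mu_j(1-\pi_{jj}).$$
It follows that $\tau_1=2m-(1-\pi_{11})\ge\Theta-O(m^2)$, while $\sum_{j\ne1}\mu_j\tau_j\le\Theta$. Inserting Eq. (S16) into Eq. (S17) and dropping nonnegative terms yields
$$\operatorname{tr}S\ge\gamma\beta A\Theta\,[f'(1)-f(1)-o(1)]-O(1).$$
This diverges by Eq. (5) and $Am\to\infty$.

Thus, for $A\ge A_0$, every stationary state has $\operatorname{tr}S>0$. For fixed $A$ and $\varepsilon>0$, the stationary states form a compact set. Lemmas 2(i) and 3 prove (a).

*Step 3: a stable state under fast modulation.* Take $\varepsilon=0$ and maximize
$$\beta A\sum_i\int_0^{\mu_i}f(x)\,dx-\frac{1-\gamma}{2\gamma}\sum_i\mu_i\log\mu_i-\frac{\eta}{4\gamma}(\log\mu)^\top L\log\mu$$
over the open simplex. This function tends to $-\infty$ at the boundary, so a maximizer exists. With $Z=(2\gamma)^{-1}\log\mu+z\mathbf 1$, the critical-point equation says that $\Delta-\eta\mu^{-1}LZ$ is constant. A suitable $z$ therefore gives $G(Z)=0$.

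The last two terms are bounded above and do not depend on $A$. Hence every limit of maximizers as $A\to\infty$ maximizes the strictly convex function $\sum_i\int_0^{\mu_i}f$, and is a point mass. Labeling the densest vertex $1$, we can use Eq. (S16). It gives
$$c=-C_0\mathbf 1+\tilde c,\qquad C_0=2\kappa\beta Af(1),\qquad\tilde c_1=O(A),\qquad\tilde c_j=O(\log A)\quad(j\ne1).$$
Every $y\in\mathcal T$ satisfies $|y_1|\le\sqrt m\,\|y\|/\mu_1$. Since $Am=O(\log A)$,
$$|\langle y',\tilde cy\rangle|=O(\log A)\,\|y'\|\,\|y\|\qquad(y,y'\in\mathcal T).$$

The operator $R$ is self-adjoint, positive definite, and preserves $\mathcal T$. For $y\in\mathcal T$,
$$\|y\|^2\le\sum_j\mu_j|y_j-y_1|^2\le mn\,\bar y^\top Ly\le\frac{mn(1-\gamma)}{\eta}\,\langle y,Ry\rangle .$$
So $R^{-1}$ has norm $O(m)$ on $\mathcal T$, and
$$\operatorname{Re}\langle y,R^{-1}cy\rangle=-C_0\langle y,R^{-1}y\rangle+\operatorname{Re}\langle R^{-1}y,\tilde cy\rangle\le O\!\left(\frac{\log^2A}{A}\right)\|y\|^2.$$
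After increasing $A_0$, Eq. (S6) holds for every $A\ge A_0$.

At $\varepsilon=0$, we have $S=(1-\gamma)\mu(cP-R)$. If $Su=0$ and $y=Pu$, then $u=R^{-1}cy$ and $\|y\|^2=\langle y,R^{-1}cy\rangle$. Equation (S6) forces $y=0$ and hence $u=0$. The implicit function theorem therefore continues this zero of $G$ to small $\varepsilon>0$. The resulting stationary states are stable by Lemma 2(ii), which proves (b). ∎
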